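# Physical Realizability of Multi-Level Quantum Systems without Prescribed Commutation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient condition for a bilinear quantum stochastic differential equation to describe a finite-level open quantum system with identity scattering. Neither the number of levels nor any commutation or anticommutation relation of the variables is prescribed. An equation in $s$ variables that has a finite-level realization is shown to have one with at most $(s+1)^{12(s+1)}$ levels, whatever its coefficients and number of fields. Some equations need $2^{s/3}$ levels. Realizability is thus equivalent to the solvability of explicit polynomial conditions of bounded size, and it is decidable for rational coefficients. The proof shows that an irreducible realization is a cascade of a system of bounded size and a system driven by classical noise.

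## I. Introduction

A synthesis procedure for a coherent quantum controller returns the coefficients of a quantum stochastic differential equation (QSDE). It does not return a Hilbert space or operators on it. *Physical realizability* is the question of whether these objects, together with a Hamiltonian and a coupling operator, can be supplied afterwards.

For linear systems, this question was answered for a given commutation matrix in [1], and independently of coordinates in [2]. For bilinear QSDEs, Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [3], [4] gave conditions under the hypothesis that the variables are the $n^2-1$ generalized Gell-Mann matrices of $SU(n)$. Gu, Zhang and Petersen [5] recently characterized the coordinate changes that preserve this structure. Evans–Hudson flows [6] and the quasilinear systems of [7] allow other algebras. In all these finite-level results the multiplication table of the variables is part of the data. Exact model reduction [8] starts from a physical model and passes to an operator algebra containing the variables, whose size need not be bounded in terms of their number.

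The main contribution of this paper, given in Section IV, is to remove the algebraic hypothesis from the realizability theorem of [3]. The number $s$ of variables is arbitrary, their span need not be closed under products or commutators, and the number of levels is finite but unknown. The difficulty is to bound that number. General polynomial matrix equations admit no computable bound, since their solvability in some finite dimension is undecidable [9]. Here $2^{O(s\log s)}$ levels are shown to suffice, which is optimal up to the logarithm in the exponent.

Section II describes the systems under consideration. Section III develops the algebraic tools. Section IV contains the structure theorem, the realizability condition and the lower bound, and Section V concludes.

## II. Open Multi-Level Quantum Systems

All system Hilbert spaces are finite dimensional, and the scattering matrix is the identity. A *system* $G$ on $\mathfrak H$ consists of a Hamiltonian $H=H^*$ and coupling operators $L_k=p_k+iq_k$, $k=1,\dots,n_w$, with $p_k,q_k$ self-adjoint. The letter $c$ ranges over all $p_k$ and $q_k$. The system is *irreducible* if only scalars commute with $H$ and all $c$. Every system is an orthogonal direct sum of irreducible ones.

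Write $\partial_uX=[u,X]$ and $u\circ X=\frac12(uX+Xu)$. For $\rho\in\Lambda^2\mathrm{End}(\mathfrak H)$, define $T_\rho$ by linear extension of
$$T_{u\wedge v}X=u\circ\partial_vX-v\circ\partial_uX=[u,v]\circ X-uXv+vXu. \tag{1}$$
Associate with $G$
$$r=\sum_kq_k\wedge p_k,\qquad K=\partial_H+T_r .$$
The Heisenberg equation and the output fields [6], in the quadratures used in [3], are
$$dX=\mathcal L(X)\,dt+\sum_k\big(i[X,q_k]\,d\bar W_{1k}-i[X,p_k]\,d\bar W_{2k}\big), \tag{2}$$
$$d\bar Y_{1k}=2p_k\,dt+d\bar W_{1k},\qquad d\bar Y_{2k}=2q_k\,dt+d\bar W_{2k}, \tag{3}$$
where
$$\mathcal L(X)=i[H,X]+\tfrac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big)=iKX-\tfrac12\sum_c\partial_c^2X. \tag{4}$$

A system is called *classically driven* if $r=0$. In that case the combinations of quadratures that drive (2) commute with one another; compare [10].

The *cascade*, or series product [11], of $G^0$ followed by $G^1$ acts on $\mathfrak H^0\otimes\mathfrak H^1$ and has
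$$c=c^0\otimes I+I\otimes c^1,\qquad H=H^0\otimes I+I\otimes H^1+\sum_k(q_k^0\otimes p_k^1-p_k^0\otimes q_k^1). \tag{5}$$

The equations to be realized are the bilinear QSDEs of order $s\ge1$,
$$dx=(A_0+Ax)\,dt+\sum_k\big(B_{1k}x\,d\bar W_{1k}+B_{2k}x\,d\bar W_{2k}\big), \tag{6}$$
$$d\bar Y_1=C_1x\,dt+d\bar W_1,\qquad d\bar Y_2=C_2x\,dt+d\bar W_2, \tag{7}$$
with $A_0\in\mathbb R^s$, $A,B_{1k},B_{2k}\in\mathbb R^{s\times s}$ and $C_1,C_2\in\mathbb R^{n_w\times s}$. The objective is to decide, from these matrices alone, whether (6), (7) is an instance of (2), (3).

## III. Notation and Preliminary Results

Direct expansion of (1) gives
$$T_{u\wedge v}(XY)=(T_{u\wedge v}X)Y+X(T_{u\wedge v}Y)+\partial_uX\,\partial_vY-\partial_vX\,\partial_uY, \tag{8}$$
$$[\partial_u,\partial_a+T_\rho]=\partial_{[u,a]}+T_{u\cdot\rho}, \tag{9}$$
where $u\cdot\rho$ is the adjoint action. Also, $(KX)^*=-K(X^*)$ and $(\partial_cX)^*=-\partial_c(X^*)$.

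Lie algebras are complex. Standard facts on them are used freely, including complete reducibility, the Clebsch–Gordan rule, and the reductivity of matrix Lie algebras closed under $*$.

**Definition 1.** A subspace $V\subset\mathrm{End}(\mathfrak H)$ is *admissible* if it contains $I$ and all $c$, and is stable under $*$, $K$ and all $\partial_c$. A *morphism* from $V$ to a system $\tilde G$ is a linear map $V\to\mathrm{End}(\tilde{\mathfrak H})$ that preserves $I$ and $*$, sends each $c$ to $\tilde c$, and intertwines $K,\partial_c$ with $\tilde K,\partial_{\tilde c}$.

For two systems $G,G'$, the maps $K,\partial_c$ of their direct sum restrict to $\mathrm{Hom}(\mathfrak H',\mathfrak H)$. If both are cascades, this space is the tensor product of the corresponding spaces for the first and second stages. Substituting (5) into (1) gives
$$\partial_c=\partial_c^0\otimes1+1\otimes\partial_c^1,\qquad K=K^0\otimes1+1\otimes K^1+\sum_k\big(S^0_{q_k}\otimes\partial^1_{p_k}-S^0_{p_k}\otimes\partial^1_{q_k}\big), \tag{10}$$
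where $S_c^0X=c^0X+Xc'^0$.

The first lemma recognizes cascades. Related normal forms for generators with an invariant subalgebra appear in [12].

**Lemma 1.** *Let $G$ be irreducible, and let $M$ be a unital $*$-subalgebra stable under $K$ and all $\partial_c$. Then $G$ is a cascade with $M=\mathrm{End}(\mathfrak H^0)\otimes I$. Its second stage is irreducible and has traceless $H^1$ and $c^1$.*

*Proof:* Let $\Pi$ be a central projection of $M$. If $[a,\Pi]\in M$, then $[a,\Pi]$ commutes with $\Pi$ and is off-diagonal with respect to $\Pi$, so it vanishes. This applies first to $a=c$, and then to $a=H$ because $K\Pi=[H,\Pi]$. By irreducibility $\Pi$ is $0$ or $I$. Hence $M=\mathrm{End}(\mathfrak H^0)\otimes I$ for some factorization of $\mathfrak H$.

Derivations of $M$ are inner. Thus every $a$ with $[a,M]\subset M$ is uniquely $a^0\otimes I+I\otimes a^1$ with $a^1$ traceless. Decompose each $c$ in this way. For $X\in M$,
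$$T_rX\equiv\Big[\sum_k(p_k^0\otimes q_k^1-q_k^0\otimes p_k^1),X\Big]\pmod M .$$
Therefore $H+\sum_k(p_k^0\otimes q_k^1-q_k^0\otimes p_k^1)$ has such a decomposition too, which gives (5). Finally, if $a$ commutes with $H^1$ and all $c^1$, then $I\otimes a$ commutes with $H$ and all $c$, so $a$ is scalar. ∎

The next lemma shrinks classically driven systems.

**Lemma 2.** *Let $G,G'$ be irreducible, classically driven systems on $E,E'$, with traceless Hamiltonians and couplings.*

*i. Every admissible $U\subset\mathrm{End}(E)$ has an injective morphism to a system with $\dim U+1$ levels.*

*ii. Let $0\ne U\subset\mathrm{Hom}(E',E)$ be stable under $K$ and all $\partial_c$. There are systems on spaces $\tilde E,\tilde E'$, morphisms $\delta,\delta'$ to them from $\mathrm{End}(E),\mathrm{End}(E')$, and a linear bijection $\iota:U\to\mathrm{Hom}(\tilde E',\tilde E)$ intertwining $K$ and all $\partial_c$.*

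*Proof:* The Lie algebra $\mathfrak l$ generated by $H$ and all $c$ is $*$-closed, traceless and irreducible. It is therefore semisimple, possibly zero. Define $\mathfrak l'$ likewise.

Any $*$-representation $\pi$ of $\mathfrak l$ gives a classically driven system $(\pi(H),\pi(c))$. Let $Q$ be the Hilbert–Schmidt projection onto $\mathbb CI\oplus\mathfrak l$, and put $\delta(X)=aI+\pi(y)$ when $QX=aI+y$. This map is $\mathfrak l$-equivariant and preserves $*$. Since $K=\partial_H$, it is a morphism.

*i.* The ideal $U\cap\mathfrak l$ contains all $c$. The quotient of $\mathfrak l$ by it is abelian, hence zero, so $\mathfrak l\subset U$. Let $\pi$ be the adjoint action on $U$ plus the trivial action on $\mathbb C$. The required morphism into $\mathrm{End}(U\oplus\mathbb C)$ is
$$X\mapsto\delta(X)+|X-QX\rangle\langle1|+|1\rangle\langle(X-QX)^*| .$$
Its diagonal blocks determine $QX$, and its off-diagonal blocks determine $X-QX$.

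*ii.* The algebra $\mathfrak l\oplus\mathfrak l'$ acts on $\mathrm{Hom}(E',E)$ by $X\mapsto yX-Xy'$. Let $a\otimes b$ act by $X\mapsto aXb$. Since $r=r'=0$, (1) shows that $K$ is the sum of the actions of
$$\hat H=(H,H')\quad\text{and}\quad t=\sum_k(p_k\otimes q_k'-q_k\otimes p_k').$$
Both $K$ and $\partial_c$ are Hilbert–Schmidt self-adjoint, so they commute with the orthogonal projection $\Pi$ onto $U$.

Let $\mathfrak k\subset\mathfrak l\oplus\mathfrak l'$ be the $*$-closed subalgebra whose action commutes with $\Pi$. It contains all pairs $(c,c')$, and it has the ideals $\mathfrak a=\mathfrak k\cap\mathfrak l$ and $\mathfrak b=\mathfrak k\cap\mathfrak l'$. For any linear functional $\phi$ on $\mathfrak l'$, the identity $r'=0$ gives
$$((1\otimes\phi)t,\,0)=\sum_k\big(\phi(q_k')(p_k,p_k')-\phi(p_k')(q_k,q_k')\big)\in\mathfrak k .$$
Together with the symmetric statement, this shows that $t\in\mathfrak a\otimes\mathfrak b$.

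The elements of $(\mathfrak l\oplus\mathfrak l')\oplus(\mathfrak a\otimes\mathfrak b)$ whose action commutes with $\Pi$ form a $\mathfrak k$-module $\mathcal S$ containing $(\hat H,t)$. If $z$ is central in $\mathfrak k$, then $z\cdot t=0$, so $[z,\hat H]\in\mathfrak k$. This commutator is trace-orthogonal to $\mathfrak k$ and hence vanishes. The components of $z$ then commute with the generators of $\mathfrak l$ and $\mathfrak l'$, so $z=0$. Thus $\mathfrak k$ is semisimple, and $\mathfrak k=\mathfrak a\oplus\mathfrak b\oplus\mathfrak c$ for an ideal $\mathfrak c$.

Both $\mathfrak a$ and $\mathfrak b$ act nontrivially on each irreducible constituent of $\mathfrak a\otimes\mathfrak b$. This is true of no constituent of $\mathfrak l\oplus\mathfrak l'$. Hence $\mathcal S$ splits along the two summands, and $\hat H\in\mathfrak k$. So $\mathfrak k$ projects onto both $\mathfrak l\cong\mathfrak a\oplus\mathfrak c$ and $\mathfrak l'\cong\mathfrak b\oplus\mathfrak c$.

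Accordingly $E=E_a\otimes E_c$ and $E'=E_b\otimes E_c'$, with irreducible factors. Since $U$ is a $\mathfrak k$-module, $U=\mathrm{Hom}(E_b,E_a)\otimes U_c$ for a $*$-representation $U_c$ of $\mathfrak c$. Represent $\mathfrak l$ on $\tilde E=E_a\otimes U_c$, and $\mathfrak l'$ on $\tilde E'=E_b$ with $\mathfrak c$ acting trivially. The natural bijection $\iota$ is $\mathfrak k$-equivariant. It therefore intertwines the actions of $(c,c')$, $\hat H$ and $t$. ∎

The following construction is used three times. Let $\mathfrak s\subset\mathrm{End}(\mathfrak H)$ be a Lie algebra with an ideal $\mathfrak s_0$. Let $\mathcal K$ be a linear space of maps $\partial_a+T_\rho$, with $\rho\in\Lambda^2\mathfrak s$, such that $[\partial_u,\mathcal K]\subset\mathcal K$ for $u\in\mathfrak s$. A *word* is a possibly empty product of elements of $\mathcal K$.

Let $U_l$ be spanned by $I$ and the images of $\mathfrak s_0$ under words of length at most $l$. Each $U_l$ is an $\mathfrak s$-module. Put $U=\bigcup_lU_l$, let $U^k$ be spanned by products of $k$ elements of $U$, and form the graded algebra
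$$\Gamma=\bigoplus_{k\ge0}\Gamma_k,\qquad\Gamma_k=U^k/U^{k-1},\qquad U^0=\mathbb CI,\quad U^{-1}=0.$$
A bar denotes the class in $\Gamma_1$. By (8), the maps $\partial_u$ for $u\in\mathfrak s$ and the elements of $\mathcal K$ preserve each $U^k$. They act on $\Gamma$ with the same product rules. For $u\in\mathfrak s_0$, the element $\bar u$ is central, because $[u,U^k]\subset U^k$.

The next lemma is a quantitative variant of the classical argument that derivations preserve the nilradical in characteristic zero. See [13] for related results on connected Hopf algebras.

**Lemma 3.** *Suppose $\dim U\le d$. Let $\mathcal B$ span $\mathfrak s_0$, and let $\mu\ge1$. Let $J$ be the ideal of $\Gamma$ generated by all $w(\bar u^\mu)$, with $u\in\mathcal B$ and $w$ a word of length at most $\mu d$. Then $\dim\Gamma/J\le\mu^d$ and $\Gamma_{\mu d}\subset J$.*

*Proof:* Let $\mathcal I_l$ be the ideal generated by $\bar U_l$, with $\mathcal I_{-1}=0$. By (8), $\mathcal K\mathcal I_l\subset\mathcal I_{l+1}$.

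First, $\bar U_l$ is central modulo $\mathcal I_{l-1}$. This holds for $l=0$. For $v\in\bar U_l$, $Y\in\Gamma$ and $K'\in\mathcal K$, (8) gives
$$[K'v,Y]\equiv K'[v,Y]-[v,K'Y]\pmod{\mathcal I_l},$$
and the right side lies in $\mathcal I_l$ by induction.

Now fix $u\in\mathcal B$ and $K_1,\dots,K_l\in\mathcal K$, where $1\le l\le d$. Write $g(t)=e^{tK_l}\cdots e^{tK_1}=\sum_jt^jg_j$, and expand $g_{\mu l}(\bar u^\mu)$ by (8). A factor $\bar u$ that receives $j$ elements of $\mathcal K$ and any number of derivations from $\mathfrak s$ lies in $\bar U_j$.

If the last two terms of (8) are ever used, fewer than $\mu l$ elements of $\mathcal K$ are distributed among the $\mu$ factors. The resulting product then lies in $\mathcal I_{l-1}$. The other products sum to the coefficient of $t^{\mu l}$ in $(g(t)\bar u)^\mu$. Modulo $\mathcal I_{l-1}$, only the equal distribution survives, so
$$g_{\mu l}(\bar u^\mu)\equiv(g_l\bar u)^\mu\pmod{\mathcal I_{l-1}} .$$
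Hence $(g_l\bar u)^\mu\in J+\mathcal I_{l-1}$.

The elements $g_l\bar u$ span $\bar U_l$ modulo $\bar U_{l-1}$. Indeed, after replacing each $K_j$ by $t_jK_j$, the coefficient of $t_1\cdots t_l$ in $g_l\bar u$ is $K_l\cdots K_1\bar u$.

Since $U=U_d$, the space $\Gamma_1$ has a basis $v_1,\dots,v_b$, $b<d$, with the following property. Modulo $J+(v_1,\dots,v_{j-1})$, the element $v_j$ is central and $v_j^\mu=0$. By descending induction on $j$, this quotient is spanned by the monomials $v_j^{a_j}\cdots v_b^{a_b}$ with all exponents less than $\mu$. As $J$ is homogeneous, the case $j=1$ gives both claims. ∎

**Lemma 4.** *Let $\mathfrak s_1,\mathfrak s_2\subset\mathrm{End}(\mathfrak H)$ be commuting copies of $\mathfrak{sl}_2$, with standard bases $e_j,h_j,f_j$. Let $H(\cdot,\cdot):\mathfrak s_1\otimes\mathfrak s_2\to\mathrm{End}(\mathfrak H)$ be equivariant, and put $K_{x,y}=\partial_{H(x,y)}+T_{x\wedge y}$. Suppose that all $K_{x,y}$ preserve a subspace of dimension at most $d$ containing $I,\mathfrak s_1,\mathfrak s_2$. Then $e_1^\nu e_2^\nu=0$ for $\nu=3d^3$.*

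*Proof:* Note that $d\ge7$. Form $\Gamma$ with $\mathfrak s=\mathfrak s_0=\mathfrak s_1\oplus\mathfrak s_2$ and $\mathcal K$ spanned by the $K_{x,y}$.

*Step 1: a quadratic relation.* Put $P(x,y)=H(x,y)+xy$. Since $\partial_{xy}=x\circ\partial_y+y\circ\partial_x$,
$$K_{x,y}=\partial_{P(x,y)}-2y\circ\partial_x. \tag{11}$$
In particular $K_{x,y}y'=P(x,[y,y'])$, so all $P(x,y)$ lie in $U$. For $Y\in\Gamma_1$, (11) gives
$$[\bar P(x,y),Y]=2\bar y\,\partial_xY. \tag{12}$$
Both sides are derivations in $Y$, so (12) holds throughout $\Gamma$. Take $Y=\bar P(x',y')$ and use the antisymmetry of the left side. Since the brackets $[x,x']$ span $\mathfrak s_1$,
$$\bar y\,\bar P(x,y')=\bar y'\,\bar P(x,y). \tag{13}$$

*Step 2: nilpotency.* Write $P_y=\bar P(e_1,y)$ and $D_y=K_{e_1,y}$. By (8) and (9), each $D_y$ is a derivation of the subalgebra $\ker\partial_{e_1}\subset\Gamma$. By (11),
$$D_y\bar y'=P_{[y,y']},\qquad D_yP_{y'}=-D_{y'}P_y .$$
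Let $D=\frac12D_{h_2}$ and $u_k=D^k\bar e_2$. Then $u_0$ is central and $u_1=P_{e_2}$. Applying $D_{e_2}$ to the relation $\bar h_2P_{e_2}=\bar e_2P_{h_2}$ from (13) gives $u_1^2=u_0u_2$.

It follows that $u_1^k=u_0^{k-1}u_k$ for all $k\ge1$. Indeed, applying $u_0D$ to this identity gives
$$k\,u_1^{k+1}=(k-1)u_1^{k+1}+u_0^ku_{k+1}.$$
The elements $u_k\in\Gamma_1$ have distinct $h_1$-weights $2k$, so $u_d=0$. Therefore $u_1^d=0$.

Put $\mu=2d$. The $\mu$-fold commutator with $u_1$ vanishes, so $\bar e_2^{\,\mu}\partial_{e_1}^\mu=0$ by (12). Multiplication by $\bar e_2$ commutes with the action of $\mathfrak s_1$. Hence $\bar e_2^{\,\mu}$ annihilates every irreducible $\mathfrak s_1$-submodule of $\Gamma$ of highest weight at least $\mu$. The same holds for all conjugates of $e_2$ under $\exp\mathfrak s_2$, which span $\mathfrak s_2$. It also holds with the indices $1,2$ exchanged.

*Step 3: weights.* Let $\Gamma[N]$ be the sum of the irreducible $\mathfrak s$-submodules whose two highest weights are both at least $N$. Put
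$$\mathcal A_N=\{Z\in\Gamma:\Gamma[N]Z=0\}.$$
These are $\mathfrak s$-stable right ideals, increasing with $N$. By Step 2, $\bar u^\mu\in\mathcal A_\mu$ for all $u$ in a spanning set of $\mathfrak s$.

The Clebsch–Gordan rule gives $\mathcal K\,\Gamma[N+2]\subset\Gamma[N]$ and $\Gamma[N+d]\,\Gamma_1\subset\Gamma[N]$. Together with (8), these imply
$$\mathcal K\mathcal A_N\subset\mathcal A_{N+2},\qquad\Gamma_1\mathcal A_N\subset\mathcal A_{N+d}.$$
With $\tau=\mu d$, Lemma 3 now shows that $\Gamma_\tau\subset\mathcal A_N$ for $N=\mu+2\tau+d\tau$.

Consider a product of weight vectors of $\Gamma_1$ whose two total weights are at least $N+d\tau$. Each factor has weights less than $d$ in absolute value, so there are more than $\tau$ factors. Deleting the last $\tau$ leaves an element of $\Gamma[N]$. The product therefore vanishes.

The algebra generated by $U$ has the same weights as $\Gamma$. Since $N+d\tau=2d+4d^2+4d^3\le2\nu$, it has no nonzero vector of weight $(2\nu,2\nu)$. Thus $e_1^\nu e_2^\nu=0$. ∎

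## IV. Physical Realizability

The following definition is that of [3], with the system variables included among the unknowns.

**Definition 2.** The equations (6), (7) are *physically realizable with $n$ levels* if there are a system on $\mathbb C^n$ and self-adjoint $x_1,\dots,x_s$, with $I,x_1,\dots,x_s$ linearly independent, such that the coefficients of (2), (3) for $X=x_j$ equal those of (6), (7). They are *physically realizable* if this holds for some finite $n$.

By (2)–(4), the span of $I,x_1,\dots,x_s$ in a realization is admissible. An injective morphism from this span gives another realization of the same equations.

The form of an irreducible realization is determined first.

**Theorem 1.** *An irreducible system with an admissible subspace $V$ of dimension at most $d$ is a cascade of a system with at most $d^{7d/2}$ levels followed by a classically driven system. The second stage is irreducible and has traceless Hamiltonian and couplings.*

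*Proof:*

*Step 1: symmetries of $V$.* The space
$$\mathfrak g=\{u\in V:\mathrm{Tr}\,u=0,\ [u,V]\subset V\}$$
is a $*$-closed Lie algebra containing the traceless parts of all $c$. Since $T_{I\wedge v}=\partial_v$, one can write $K=\partial_{H_0}+T_{r_0}$. Here $r_0\in\Lambda^2\mathfrak g$ is formed from those traceless parts, and $H_0-H$ is a real combination of them.

Let $z$ be central in $\mathfrak g$. Then $[H_0,z]=Kz\in V$, and $\partial_{[z,H_0]}=[\partial_z,K]$ preserves $V$. So $[z,H_0]$ lies in $\mathfrak g$. It is trace-orthogonal to $\mathfrak g$ and hence zero, and irreducibility gives $z=0$. Thus $\mathfrak g=\bigoplus_\alpha\mathfrak g_\alpha$, with $*$-closed simple ideals.

Let $\mathcal R$ consist of those $\rho\in\Lambda^2\mathfrak g$ for which $\partial_a+T_\rho$ preserves $V$ for some $a$. It contains $r_0$. By (9), the pairs $(a,\rho)$ in question form a $\mathfrak g$-module. Complete reducibility gives an equivariant linear choice $a=H(\rho)$ on $\mathcal R$.

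The modules $\Lambda^2\mathfrak g_\alpha$ and $\mathfrak g_\alpha\wedge\mathfrak g_\beta$, $\alpha<\beta$, have no irreducible constituent in common. Hence $\mathcal R$ is the sum of its intersections with them.

Let $e_\alpha,h_\alpha,f_\alpha$ be the $\mathfrak{sl}_2$-triple of the highest root of $\mathfrak g_\alpha$. Call $\alpha$ *short* if $e_\alpha^\kappa=0$, where $\kappa=d^7$.

*Step 2: if $\mathcal R\cap\Lambda^2\mathfrak g_\alpha\ne0$, then $\alpha$ is short.* Drop the index on the triple, and let $\theta$ be the highest root.

The submodule generated by $f\wedge h$ contains $e\cdot(f\wedge h)=-2f\wedge e$. Applying negative root vectors shows that it contains $f\wedge\mathfrak g_\alpha$. The elements $u$ for which it contains $u\wedge\mathfrak g_\alpha$ form an ideal, so it equals $\Lambda^2\mathfrak g_\alpha$.

Consequently $\mathcal R\cap\Lambda^2\mathfrak g_\alpha$ contains a vector $\rho$ of weight $\theta$ that is not Killing-orthogonal to $f\wedge h$. Such a vector is $e\wedge h'$ plus wedges of positive root vectors, where $h'$ is in the Cartan subalgebra and $\theta(h')\ne0$.

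Since $2\theta$ is not a weight of $\Lambda^2\mathfrak g_\alpha$, one has $e\cdot\rho=0$, and so $[e,H(\rho)]=0$. Positive root vectors also commute with $e$. Therefore
$$(\partial_{H(\rho)}+T_\rho)\,e^k=k\,\theta(h')\,e^{k+1}.$$
All powers of $e$ thus lie in $V$. They have distinct weights, so $e^d=0$.

*Step 3: if $\mathcal R\cap(\mathfrak g_\alpha\wedge\mathfrak g_\beta)\ne0$ with $\alpha\ne\beta$, then $\alpha$ or $\beta$ is short.* The module $\mathfrak g_\alpha\wedge\mathfrak g_\beta$ is irreducible, so it lies in $\mathcal R$. Lemma 4 gives $e_\alpha^\nu e_\beta^\nu=0$ with $\nu=3d^3$, and here $d\ge7$.

Decompose $\mathfrak H$ under the triple of $\beta$. Let $\mathfrak H[k]$ be the sum of the irreducible subspaces of highest weight at least $k$. Let $\mathcal B$ be the set of conjugates of $e_\alpha$ under $\exp\mathfrak g_\alpha$, which spans $\mathfrak g_\alpha$. For $u\in\mathcal B$, the operator $u^\nu$ commutes with $\mathfrak g_\beta$ and annihilates $e_\beta^\nu\mathfrak H$. It therefore annihilates $\mathfrak H[\nu]$.

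Let $\mathcal K$ be the $\mathfrak g$-module generated by $K$ under (9), and form $U\subset V$ with $\mathfrak s=\mathfrak g$ and $\mathfrak s_0=\mathfrak g_\alpha$. This $U$ is the smallest space containing $I$ and $\mathfrak g_\alpha$ that is stable under $K$ and $\mathfrak g$, so it is $*$-closed. By (8) and Lemma 1, it generates a simple algebra $M$.

Let $V^2$ be the span of products of two elements of $V$. The space $\mathcal N=\mathbb CH_0+V^2$ is a $\mathfrak g$-module, because $[H_0,u]=Ku-T_{r_0}u\in V^2$ for $u\in\mathfrak g$. Its highest weights for the triple of $\beta$ are less than $2d$. Hence
$$\mathcal N\,\mathfrak H[k+2d]\subset\mathfrak H[k]. \tag{14}$$
By (1), every element of $\mathcal K$ is a sum of maps $X\mapsto aXb$ with $a,b\in\mathcal N$. Put $\tau=\nu d$. Then $w(u^\nu)$ annihilates $\mathfrak H[\nu+2d\tau]$ for every $u\in\mathcal B$ and every word $w$ of length at most $\tau$. Lemma 3 gives
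$$U^\tau\subset U^{\tau-1}+\sum U^a\,w(u^\nu)\,U^b,$$
where the sum runs over these $u,w$ and $a+b=\tau-\nu$.

Let $k=\nu+4d\tau=3d^3+12d^5\le\kappa$. If $\mathfrak H[k]=0$, then $e_\beta^k=0$ and $\beta$ is short. Otherwise take $0\ne\xi\in\mathfrak H[k]$. Since $U\subset\mathcal N$, (14) shows that the displayed sum annihilates $\xi$. Thus $U^\tau\xi\subset U^{\tau-1}\xi$, and
$$M\xi=U^{\tau-1}\xi\subset\mathfrak H[\nu].$$
The simple algebra $M$ acts faithfully on $M\xi$, while $e_\alpha^\nu\in M$ annihilates it. So $e_\alpha^\nu=0$ and $\alpha$ is short.

*Step 4: the cascade.* Keep $\mathcal K$ as defined in Step 3, and now let $\mathfrak s_0$ be the sum of the short ideals. It is spanned by elements $u$ with $u^\kappa=0$. Lemma 3 applies with $\mu=\kappa$ and $J=0$, so the corresponding $U$ generates a $*$-algebra $M_0$ of dimension at most $\kappa^d$.

By Lemma 1, the system is a cascade with $\dim\mathfrak H^0\le\kappa^{d/2}$. Steps 2 and 3 give $r_0\in\mathfrak s_0\wedge\mathfrak g$. The linear map $a\mapsto a^1$ in the proof of Lemma 1 is defined on $\mathbb CI+\mathfrak g$, and it annihilates $I$ and $\mathfrak s_0\subset M_0$. Hence $\sum_kq_k^1\wedge p_k^1=0$, which completes the proof. ∎

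The second stage cannot be omitted. A spin with $H=0$ and $L=(J_x,J_y,J_z)$ is irreducible and has a four-dimensional admissible subspace, however large the spin is.

The main result can now be stated. Below, $(C_j)_k$ denotes the $k$-th row of $C_j$.

**Theorem 2.** *The equations (6), (7) are physically realizable if and only if, for some*
$$n\le(s+1)^{12(s+1)},$$
*there are self-adjoint $n\times n$ matrices $x_1,\dots,x_s,H$ such that, with $p_k=\frac12(C_1)_kx$ and $q_k=\frac12(C_2)_kx$,*

*i. $I,x_1,\dots,x_s$ are linearly independent;*

*ii. $B_{1k}x=i[x,q_k]$ and $B_{2k}x=-i[x,p_k]$ for all $k$;*

*iii. $i[H,x]=R$, where*
$$R=A_0I+Ax-\sum_k\Big(\tfrac12(B_{1k}^2+B_{2k}^2)x+p_k\circ B_{1k}x+q_k\circ B_{2k}x\Big).$$

*In that case $L=\frac12(C_1+iC_2)x$, and the Hamiltonian can be taken to be*
$$H=\Delta^+\Big(i\sum_j[x_j,R_j]\Big),\qquad\Delta=\sum_j\partial_{x_j}^2, \tag{15}$$
*where $\Delta^+$ is the Moore–Penrose inverse.*

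*Proof:* Comparing (2)–(4) with (6), (7) shows that i–iii express realizability with $n$ levels. Condition iii is linear in $H$, with normal equation $\Delta H=i\sum_j[x_j,R_j]$. So (15) solves it whenever it is solvable. It remains to reduce an arbitrary realization to one of the stated size.

Let $V=\mathrm{span}(I,x_1,\dots,x_s)$, $d=s+1$ and $n_0=d^{7d/2}$. Decompose the realization into irreducible systems $G_j$ on spaces $\mathfrak H_j$. The block maps $X\mapsto X_{jl}$ intertwine $K$ and all $\partial_c$, and $V_{jj}$ is admissible for $G_j$. By Theorem 1, $G_j$ is a cascade on $\mathfrak H_j^0\otimes E_j$ with $\dim\mathfrak H_j^0\le n_0$. Its second stage satisfies the hypotheses of Lemma 2.

Choose at most $d$ pairs $(j,l)$, with $V_{jl}\ne0$, whose block maps are jointly injective on $V$. For one such pair, let $U\subset\mathrm{Hom}(E_l,E_j)$ be the smallest subspace with
$$V_{jl}\subset\mathrm{Hom}(\mathfrak H_l^0,\mathfrak H_j^0)\otimes U .$$
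Then $\dim U\le dn_0^2$. The first identity in (10) shows that $U$ is stable under all $\partial_c^1$. The second then shows that it is stable under $K^1$. By (10) again, tensoring an intertwiner of second stages with the identity gives an intertwiner of cascades.

If $j=l$, then $U$ is admissible. Replace the second stage by the system of Lemma 2.i. This gives a morphism $\Phi_{jj}$ from $V$ whose value at $X$ determines $X_{jj}$.

If $j\ne l$, replace the two second stages by those of Lemma 2.ii. On $(\mathfrak H_j^0\otimes\tilde E)\oplus(\mathfrak H_l^0\otimes\tilde E')$, put
$$\Phi_{jl}(X)=\begin{pmatrix}(1\otimes\delta)X_{jj}&(1\otimes\iota)X_{jl}\\ \big((1\otimes\iota)(X^*)_{jl}\big)^*&(1\otimes\delta')X_{ll}\end{pmatrix}.$$
This map preserves $*$ and intertwines $K$ and all $\partial_c$. It also preserves $I$ and all $c$, since their off-diagonal blocks vanish. It is thus a morphism, and its value determines $X_{jl}$.

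Each new system has at most $2n_0\dim U\le2dn_0^3$ levels. The direct sum of the chosen morphisms is injective. It gives a realization with at most $2d^2n_0^3\le d^{12d}$ levels. ∎

Note that fixing $s=n^2-1$ and taking $x$ to be the Gell-Mann vector recovers the problem of [3]. In the notation of that paper, condition ii becomes $B_{1k}=\Theta^-((C_2)_k)$ and $B_{2k}=-\Theta^-((C_1)_k)$, with the sign as in [5]. Also $\Delta=4n$ on traceless matrices.

For $n\ge3$, condition iii contains a requirement that is missing from [3, Theorem 2] but is present in the preservation criterion of [4]. For example, if all coefficients other than $A$ vanish, then $A$ must lie in the range of $\Theta^-$, which is stronger than antisymmetry.

**Corollary 1.** *For each $s$ and $n_w$, physical realizability of (6), (7) is equivalent to a finite, computable Boolean combination of polynomial equalities and inequalities in the coefficients. For rational coefficients it is decidable in exponential space.*

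*Proof:* Condition i is the positivity of a Gram determinant, and ii and iii are polynomial equations. Theorem 2 therefore gives an existential formula over the reals, of size $2^{O(s\log(s+1))}$ times a polynomial in the input size. Such formulas admit effective quantifier elimination [14], and existential sentences are decidable in space polynomial in their size [15]. ∎

The exponential growth in Theorem 2 is unavoidable.

**Theorem 3.** *For every $m\ge1$ there are physically realizable equations with $s=3m$ and $n_w=m$, all of whose realizations have at least $2^m$ levels.*

*Proof:* Take the equations for the Pauli variables $X_j,Y_j,Z_j$ of $m$ two-level atoms with $H=0$ and $L_j=\frac12(X_j-iY_j)$. They have the form (6), (7), and the drift of $Z_j$ is $-I-Z_j$.

Consider any realization of these equations, with any Hamiltonian. Condition ii fixes the commutators of all variables with $X_j$ and $Y_j$. Hence the triples span $m$ commuting copies of $\mathfrak{sl}_2$.

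Suppose the $j$-th triple annihilates a unit vector $\xi$. Then (4) gives $\langle\xi,\mathcal L(Z_j)\xi\rangle=0$, whereas the prescribed drift gives $-1$. So no copy has a nonzero invariant vector. Every irreducible subspace for the sum of the copies is therefore a tensor product of $m$ factors, each of dimension at least two. ∎

In every realization of these equations, the variables generate an algebra of dimension at least $4^m$. For $m\ge2$ this exceeds $s+1$. The equations are thus covered by Theorem 2, but by no criterion that requires $I,x_1,\dots,x_s$ to span an algebra.

## V. Conclusions

A necessary and sufficient condition was obtained for finite-level physical realizability of bilinear QSDEs with identity scattering, without prescribing an algebra for the variables. It follows from a cascade decomposition of irreducible realizations, and it makes realizability decidable for rational coefficients. The largest number of levels required at order at most $s$ lies between $2^{\lfloor s/3\rfloor}$ and $(s+1)^{12(s+1)}$. Closing the logarithmic gap in the exponent and finding an efficient test remain open.
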